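\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Pl}{\mathrm{P}}
\newcommand{\KU}{\mathrm{KU}}
\newcommand{\AU}{\mathrm{AU}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

\title{The Logic of Partitional DLR Models of Unawareness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fritz and Lederman showed that standard state spaces can represent unawareness if the three axioms of Dekel, Lipman and Rustichini are imposed only at a distinguished state. They proved completeness and decidability for their partitional models without these axioms, and conjectured an axiomatization for the models with them. We prove the conjecture, for any number of agents, and obtain completeness and decidability for every subset of the three axioms. The logic of all three is NEXPTIME-complete, even for one agent. Countable models suffice for this logic, but finite models do not, and its completeness does not extend to infinite sets of premises.
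\end{abstract}

\section{Introduction}

Fritz and Lederman \cite{FL} argue that standard state space models of unawareness survive the impossibility theorem of Dekel, Lipman and Rustichini \cite{DLR} (``DLR''). That theorem assumes three axioms at every state, and it fails if they are assumed only at a state representing the situation to be described. In support of their position, Fritz and Lederman introduce \emph{partitional models}, and prove in their Theorem~4 that the logic of these models is decidable and has a simple axiomatization. But this result leaves out DLR's axioms. For \emph{partitional DLR models}, in which the axioms are valid in a distinguished state, they offer an axiomatization only as their Conjecture~1.

As far as we know, the conjecture has remained open.\footnote{We rely on the published extended abstract. We have not seen the draft of a full version which it mentions.} The completeness theorems of \cite{Halpern} and \cite{HMS} concern non-standard models. The closest later work is that of Holliday \cite{Holliday}, whose representation theorem yields strong completeness for logics of awareness of events. However, his models use partial states, with events forming an algebra of regular open sets, and he weakens DLR's Plausibility axiom. The difficulty in the conjecture is that DLR's axioms must hold for \emph{every} set of states, whether or not a formula expresses it.

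This paper proves the conjecture and determines the complexity of the resulting logic. Section~2 presents the models and a family of examples. Section~3 extends Fritz and Lederman's completeness and decidability theorem to every subset of DLR's axioms. It also shows that validity is NEXPTIME-complete whenever the subset contains $\mathit{KU}$-Introspection or both of the other axioms. Section~4 shows that completeness for partitional DLR models cannot be improved in two natural ways: there is a satisfiable formula with no finite model, and a consistent set of formulas with no model at all. The first of these facts means that the filtration argument of \cite{FL}, which produces finite models, could not have settled the conjecture. Section~5 lists what remains open. The two longer proofs are given in full in the appendices.

\section{Partitional DLR Models}

\subsection{Partitional Models}

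We begin with the framework of \cite{FL}. Let $I$ be a non-empty set of agents. The language $L_I$ is built from countably many proposition letters using $\neg$, $\wedge$, and operators $K_i$ and $A_i$ for the knowledge and awareness of each $i\in I$. We write $U_i$ for $\neg A_i$, and omit the index when only one agent is under discussion.

\begin{definition}
A \emph{partitional model} is a tuple $\langle\Omega,R^i,\approx^i\rangle_{i\in I}$ in which each $R^i$ is a reflexive and transitive relation on the set $\Omega$, and each $\approx^i$ assigns to every $\omega\in\Omega$ an equivalence relation $\approx^i_\omega$ on $\Omega$.
\end{definition}

Members of $\Omega$ are \emph{states}, subsets are \emph{events}, and equivalence classes are \emph{cells}. We write $-E$ for $\Omega\setminus E$. Say that a set $E$ \emph{splits} a set $C$ if $C\cap E$ and $C\setminus E$ are both non-empty. Define:
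\begin{itemize}
\item[] $k^i(E)=\{\omega:\nu\in E$ whenever $R^i\omega\nu\}$
\item[] $a^i(E)=\{\omega:E$ splits no cell of $\approx^i_\omega\}$
\end{itemize}
The agent is \emph{aware of $E$ at $\omega$} if $\omega\in a^i(E)$. We will often use the fact that the events she is aware of at a state are closed under complements and arbitrary unions and intersections.

A valuation $v$ assigns an event to each proposition letter. It determines an event $\sem{\varphi}$ for each formula $\varphi$, by interpreting $\neg$, $\wedge$, $K_i$ and $A_i$ as complement, intersection, $k^i$ and $a^i$. A formula is \emph{true} at the states in $\sem{\varphi}$, and \emph{valid in} a state if it is true there under every valuation.

\subsection{DLR's Axioms}

DLR's axioms of Plausibility, $\mathit{KU}$-Introspection and $\mathit{AU}$-Introspection are:
\begin{itemize}
\item[] P: $U_ip\to(\neg K_ip\wedge\neg K_i\neg K_ip)$
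\item[] KU: $\neg K_iU_ip$
\item[] AU: $U_ip\to U_iU_ip$
\end{itemize}
Both \cite{FL} and \cite{Holliday} give reasons to doubt P, so it is useful to be able to impose the axioms separately. From now on, $\Sigma$ is a subset of $\{\Pl,\KU,\AU\}$.

\begin{definition}
A \emph{$\Sigma$-model} is a partitional model with a distinguished state $\alpha$ in which the members of $\Sigma$ are valid for every agent. A formula is \emph{$\Sigma$-valid} if it is valid in the distinguished state of every $\Sigma$-model. A \emph{partitional DLR model} is a $\{\Pl,\KU,\AU\}$-model.
\end{definition}

A set of formulas is \emph{satisfiable in} such a model if some valuation makes all its members true at $\alpha$.

As Fritz and Lederman note, KU follows from the other two axioms. Indeed $KU\varphi$ implies $U\varphi$ by reflexivity, hence $UU\varphi$ by AU, and hence $\neg KU\varphi$ by P. So the $\{\Pl,\AU\}$-models are exactly the partitional DLR models. Say that $\Sigma$ \emph{yields KU} if $\KU\in\Sigma$ or $\{\Pl,\AU\}\subseteq\Sigma$.

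An agent for whom $R^i$ and every $\approx^i_\omega$ are the identity satisfies all three axioms at every state. In the models we construct, agents who are not mentioned are treated in this way.

Plausibility has a simple structural meaning. Call a state an \emph{endpoint} if no other state is accessible from it.

\begin{lem}\label{lem-endpoint}
In a partitional model, P is valid in $\alpha$ for a given agent if and only if every member of a non-singleton cell of $\approx_\alpha$ is an endpoint accessible from $\alpha$.
\end{lem}

\begin{proof}
Suppose P is valid in $\alpha$, and let $x$ lie in a non-singleton cell. Then $\alpha\notin a(\{x\})$, so some $\nu\in k(\{x\})$ is accessible from $\alpha$. By reflexivity $\nu=x$, and so $x$ is an accessible endpoint.

Conversely, suppose the condition holds and $\alpha\notin a(E)$. Then there are accessible endpoints $x\in E$ and $y\notin E$. Because of $y$, we have $\alpha\notin k(E)$. Because $x\in k(E)$, we have $\alpha\notin k(-k(E))$.
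\end{proof}

\subsection{A Family of Examples}

The introspection axioms are more demanding. KU requires that for every event, there is an accessible state at which the agent is aware of it. The four-state example in \cite[section~4.3]{FL} meets this requirement because no set splits all three edges of a triangle. We will need a more general construction based on the same idea.

A \emph{hypergraph} $\langle V,\mathcal H\rangle$ consists of a finite set $V$ and a family $\mathcal H$ of subsets of $V$, called \emph{edges}, each with at least two members. It is \emph{2-colorable} if some $C\subseteq V$ splits every edge.

\begin{lem}\label{lem-hyper}
If $\langle V,\mathcal H\rangle$ is not 2-colorable, then there is a finite partitional DLR model with maps $\lambda:\Omega\to V$ and $\kappa:\Omega\to\mathcal H$ such that, for all $\omega\in\Omega$ and $C\subseteq V$,
\[
\omega\in a(\lambda^{-1}(C))\quad\text{if and only if}\quad C\text{ does not split }\kappa(\omega).
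\]
\end{lem}

\begin{proof}
The assumption implies that $\mathcal H\neq\emptyset$, so fix $u_0\in h_0\in\mathcal H$. Let $\Omega=(V\times\mathcal H)\cup\{\alpha,\gamma\}$, where $\alpha$ and $\gamma$ are new. On $V\times\mathcal H$, let $\lambda$ and $\kappa$ be the projections. On $\alpha$ and $\gamma$, let them take the values $u_0$ and $h_0$. Let $R\omega\nu$ hold if $\omega=\alpha$ or $\omega=\nu$.

Each $\approx_\omega$ has exactly one non-singleton cell. For $\omega=(u,h)$ this cell is $h\times\{h_0\}$. For $\omega\in\{\alpha,\gamma\}$ it is $S=(h_0\times\mathcal H)\cup\{\gamma\}$. In each case $\lambda$ maps the cell onto $\kappa(\omega)$, which gives the displayed equivalence.

P is valid in $\alpha$ by Lemma~\ref{lem-endpoint}. For AU, suppose that $E$ splits $S$. Then $\gamma\notin a(E)$. The set $\{u:(u,h_0)\in E\}$ fails to split some edge $h$, so $(u_0,h)\in a(E)$. Thus $-a(E)$ splits $S$, as required. KU follows from P and AU.
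\end{proof}

In these models KU is a version, with two accessibility relations, of the McKinsey axiom $\Diamond(\Box p\vee\Box\neg p)$. The connection between that axiom and 2-colorability is known. In particular, van Benthem, ten Cate and Yang \cite{BCY} use it to show that checking the axiom on a given finite frame is coNP-complete.

\section{Completeness and Decidability}

\subsection{Axioms}

Let $\Lambda$ be the set of theorems of Fritz and Lederman's calculus. It has all instances of propositional tautologies as axioms, together with the schemas
\begin{itemize}
\item[] $K_i(\varphi\to\psi)\to(K_i\varphi\to K_i\psi)$, \quad $K_i\varphi\to\varphi$, \quad $K_i\varphi\to K_iK_i\varphi$,
\item[] $A_i\top$, \quad $A_i\varphi\to A_i\neg\varphi$, \quad $(A_i\varphi\wedge A_i\psi)\to A_i(\varphi\wedge\psi)$.
\end{itemize}
Its rules are modus ponens, the rule from $\varphi$ to $K_i\varphi$, and the rule from $\varphi\leftrightarrow\psi$ to $A_i\varphi\leftrightarrow A_i\psi$.

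Let $\Lambda_\Sigma$ be the closure under modus ponens of $\Lambda$ together with all substitution instances, for all agents, of the members of $\Sigma$. The two modal rules are not applied to the new axioms, since these are required to hold at only one state.

\begin{thm}\label{thm-complete}
For every $\Sigma\subseteq\{\Pl,\KU,\AU\}$ and every formula $\varphi$ of $L_I$, the following are equivalent:
\begin{itemize}
\item[(i)] $\varphi\in\Lambda_\Sigma$.
\item[(ii)] $\varphi$ is $\Sigma$-valid.
\item[(iii)] $\varphi$ is valid in the distinguished state of every countable $\Sigma$-model.
\end{itemize}
\end{thm}

The case $\Sigma=\emptyset$ gives the axiomatization in Theorem~4 of \cite{FL}. The case $\Sigma=\{\Pl,\AU\}$ proves their Conjecture~1.

Appendix~\ref{app-complete} contains the proof, whose idea is as follows. The formula $\varphi$ requires an agent to be unaware of only finitely many events at any state. Each such requirement can be met by putting one pair of states in a common cell. So away from $\alpha$ we can use partitions generated by finitely many pairs. A countable state space has only countably many of these partitions, which leaves room to realize every suitable one at some state. This supply turns out to be enough to verify the axioms for all of the uncountably many events.

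\subsection{Complexity}

The models used for Theorem~\ref{thm-complete} are infinite, but they are built from finite data, and this gives a decision procedure. For statements about computation we assume that $I$ is finite or is the set of natural numbers. Hardness refers to polynomial-time many-one reductions.

\begin{thm}\label{thm-complexity}
For every $\Sigma$, the set of $\Sigma$-valid formulas is decidable and belongs to NEXPTIME. If $\Sigma$ yields KU, this set is NEXPTIME-complete, even when restricted to formulas with one agent and modal depth two. In particular, the logic of partitional DLR models is NEXPTIME-complete.
\end{thm}

Appendix~\ref{app-complexity} contains the proof. Note that it is validity, rather than satisfiability, which has certificates of exponential size. Roughly, a certificate lists events which would violate DLR's axioms in any attempted countermodel.

\section{Two Limits on Completeness}

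\subsection{Finite Models}

Every formula outside $\Lambda$ fails in a finite partitional model \cite[Appendix~B]{FL}. Could ``countable'' likewise be replaced by ``finite'' in Theorem~\ref{thm-complete}? For partitional DLR models it cannot. Let $\varphi_\infty$ be the single-agent formula
\[
U(p\wedge q)\;\wedge\;K\neg K\neg q\;\wedge\;K\bigl(q\to(U\neg q\wedge U(\neg q\wedge p)\wedge U(\neg q\wedge\neg p))\bigr).
\]

\begin{thm}\label{thm-fmp}
The formula $\varphi_\infty$ is satisfiable in a countable partitional DLR model, but in no finite one.
\end{thm}

\begin{proof}
Let $\Omega=\mathbb N\cup\{\alpha,\gamma\}$, and let $R\omega\nu$ hold if $\omega\in\{\alpha,\gamma\}$ or $\omega=\nu$. The cells of $\approx_\alpha$ are $\mathbb N$, $\{\alpha\}$ and $\{\gamma\}$. The relations $\approx_\gamma$ and $\approx_0$ are universal. Enumerate $\mathbb N\times\mathbb N$ as $(u_n,w_n)_{n\geq1}$, and for $n\geq1$ let $\approx_n$ be the equivalence relation generated by $(\alpha,u_n)$ and $(\gamma,w_n)$.

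P is valid in $\alpha$ by Lemma~\ref{lem-endpoint}. If $E$ splits $\mathbb N$, then for some $n\geq1$ it splits neither $\{\alpha,u_n\}$ nor $\{\gamma,w_n\}$. Thus $n\in a(E)$ while $0\notin a(E)$, so AU is valid in $\alpha$. At every $n\in\mathbb N$, the agent is unaware of $\{\alpha\}$, $\{\gamma\}$ and $\{\alpha,\gamma\}$. Hence $\varphi_\infty$ is true at $\alpha$ when $v(q)=\mathbb N$ and $v(p)=\{\alpha,0\}$.

Now suppose that $\varphi_\infty$ is true at the distinguished state $\alpha$ of any partitional DLR model. Let $S$ be the union of the non-singleton cells of $\approx_\alpha$. By the first conjunct, $S\neq\emptyset$. By Lemma~\ref{lem-endpoint}, its members are endpoints accessible from $\alpha$, so by the second conjunct $q$ is true throughout $S$. Put $C_1=\sem{\neg q\wedge p}$ and $C_2=\sem{\neg q}$. These events are disjoint from $S$. By the third conjunct, at each state in $S$ the agent is unaware of $C_1$, $C_2$ and $C_2\setminus C_1$.

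For $j\in\{1,2\}$ and $x\in S$, the event $E_{j,x}=C_j\cup\{x\}$ splits the cell of $x$. By AU, $a(E_{j,x})$ also splits a cell of $\approx_\alpha$, and so contains a member of $S$. But no member of $S$ lies in both $a(E_{j,x})$ and $a(E_{j',x'})$ for distinct pairs $(j,x)$ and $(j',x')$. For if $x\neq x'$, the intersection of $E_{j,x}$ and $E_{j',x'}$ is $C_1$ or $C_2$. And if $x=x'$ and $j\neq j'$, their symmetric difference is $C_2\setminus C_1$. So $|S|\geq2|S|$, and $S$ is infinite.
\end{proof}

Thus restricting attention to finite partitional DLR models adds a prediction, $\neg\varphi_\infty$, which does not follow from the axioms.

\subsection{Infinite Sets of Formulas}

Theorem~\ref{thm-complete} provides a model for each consistent formula. Strong completeness would provide one for each consistent set of formulas. The next result rules this out whenever $\Sigma$ yields KU.\footnote{Wang \cite{Wang} proved that the normal modal logic of the McKinsey axiom is not compact. Our argument does not use that result.}

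\begin{thm}\label{thm-compact}
There is a set $\Theta$ of single-agent formulas such that every finite subset of $\Theta$ is satisfiable in a finite partitional DLR model, but $\Theta$ is satisfiable in no $\{\KU\}$-model.
\end{thm}

\begin{proof}
Take distinct letters $q$ and $p_n$ for $n\in\mathbb Z$, and a bijection $e:\mathbb Z\to\mathbb N$. Let $\ell_n$ be the conjunction of $p_n$ and all $\neg p_m$ with $e(m)<e(n)$. The $\ell_n$ always express pairwise disjoint events. Let $c_n$ be $A(\ell_n\vee\ell_{n+1})\wedge U\ell_n$. The set $\Theta$ consists of $K(c_0\vee Uq)$ and, for each $n\in\mathbb Z$, the formula
\[
\theta_n=K\bigl((U\ell_n\vee U(\ell_n\wedge q))\to(c_{n-1}\vee c_n)\bigr).
\]

Suppose all of $\Theta$ is true at a state $\alpha$ of a partitional model. Write $L_n=\sem{\ell_n}$, $L=\bigcup_nL_n$ and $Q=\sem q$, and let
\[
E=(Q\setminus L)\cup\bigcup_{n\text{ even}}L_n.
\]
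Consider any $\omega$ accessible from $\alpha$. If some $c_n$ is true at $\omega$, the agent is aware there of $L_n\cup L_{n+1}$, but of neither $L_n$ nor $L_{n+1}$. Since $E\cap(L_n\cup L_{n+1})$ is one of these last two events, she is unaware of $E$. If no $c_n$ is true at $\omega$, she is aware of every $L_n$ and every $L_n\cap Q$, but not of $Q$. Since $Q=(E\setminus L)\cup\bigcup_n(L_n\cap Q)$, she is again unaware of $E$. So $\alpha\in k(-a(E))$, and KU is not valid in $\alpha$.

For finite subsets, fix $N\geq1$. Consider the cycle on $V=\{-N,\dots,N\}$ with edges $\{N,-N\}$ and $\{n,n+1\}$ for $-N\leq n<N$. It has odd length, so it is not 2-colorable, but some $C\subseteq V$ splits every edge except $\{0,1\}$. In the model given by Lemma~\ref{lem-hyper}, let $v(q)=\lambda^{-1}(C)$ and $v(p_n)=\lambda^{-1}(\{n\}\cap V)$. Then $\sem{\ell_n}=v(p_n)$, and $c_n$ is true at $\omega$ whenever $\kappa(\omega)=\{n,n+1\}$. So $c_0\vee Uq$ is true everywhere. If $|n|<N$ and $U\ell_n$ or $U(\ell_n\wedge q)$ is true at $\omega$, then $n\in\kappa(\omega)$, so $c_{n-1}$ or $c_n$ is true at $\omega$. Hence $K(c_0\vee Uq)$ and all $\theta_n$ with $|n|<N$ are true at the distinguished state.
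\end{proof}

\section{Conclusion}

Imposing DLR's axioms at a distinguished state of a partitional model has exactly the consequences which Fritz and Lederman conjectured, and these consequences are decidable. Unlike the underlying logic, however, the resulting logic needs infinite models.

We have left two questions open. The first is the exact complexity of $\Lambda_\Sigma$ when $\Sigma$ does not yield KU. The second is whether the logic of \emph{finite} partitional DLR models is decidable. By Theorem~\ref{thm-fmp} it properly extends $\Lambda_{\{\Pl,\AU\}}$, and the reduction in Appendix~\ref{app-complexity} shows that it is NEXPTIME-hard.

\begin{thebibliography}{10}

\bibitem{BFL} L.~Babai, L.~Fortnow and C.~Lund (1991): Non-deterministic exponential time has two-prover interactive protocols. \emph{Computational Complexity} 1, pp.~3--40.

\bibitem{BCY} J.~van Benthem, B.~ten Cate and X.~Yang (2026): When do modal definability and preservation theorems transfer to the finite? arXiv:2603.12171.

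\bibitem{BRV} P.~Blackburn, M.~de Rijke and Y.~Venema (2001): \emph{Modal Logic}. Cambridge University Press.

\bibitem{DLR} E.~Dekel, B.~L.~Lipman and A.~Rustichini (1998): Standard state-space models preclude unawareness. \emph{Econometrica} 66, pp.~159--173.

\bibitem{FL} P.~Fritz and H.~Lederman (2016): Standard state space models of unawareness (extended abstract). \emph{Proceedings of TARK 2015}, EPTCS 215. arXiv:1606.07520.

\bibitem{Halpern} J.~Y.~Halpern (2001): Alternative semantics for unawareness. \emph{Games and Economic Behavior} 37, pp.~321--339.

\bibitem{HMS} A.~Heifetz, M.~Meier and B.~C.~Schipper (2008): A canonical model for interactive unawareness. \emph{Games and Economic Behavior} 62, pp.~304--324.

\bibitem{Holliday} W.~H.~Holliday (2025): A partial-state space model of unawareness. \emph{Journal of Mathematical Economics}. arXiv:2412.00897.

\bibitem{Pratt} V.~R.~Pratt (1979): Models of program logics. \emph{Proceedings of the 20th Annual Symposium on Foundations of Computer Science}, pp.~115--122.

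\bibitem{Wang} X.~Wang (1992): The McKinsey axiom is not compact. \emph{Journal of Symbolic Logic} 57, pp.~1230--1238.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm-complete}}\label{app-complete}

Fix $\Sigma$ and $\varphi$. Let $\Gamma$ be the set of subformulas of $\varphi$, with abbreviations expanded, and let $J$ be the finite set of agents occurring in $\varphi$. We define a finite combinatorial condition, show that it holds if $\varphi\notin\Lambda_\Sigma$, and then build a countermodel from it. Types and their elimination are a standard device going back to Pratt \cite{Pratt}. For canonical models, see \cite[chapter~4]{BRV}.

\subsection{Types and Patterns}

A \emph{candidate} is a set $t\subseteq\Gamma$ such that, whenever the formula on the left belongs to $\Gamma$:
\begin{itemize}
\item[] $\neg\psi\in t$ if and only if $\psi\notin t$;
\item[] $\psi\wedge\chi\in t$ if and only if $\psi,\chi\in t$;
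\item[] $K_i\psi\in t$ only if $\psi\in t$.
\end{itemize}
For candidates $t,u,w$ and $i\in J$, we use the following notation:
\begin{itemize}
\item[] $t\to_iu$ means that every formula of the form $K_i\psi$ in $t$ is also in $u$.
\item[] $u\sim^i_tw$ means that $u$ and $w$ agree on every $\psi$ such that $A_i\psi\in t$.
\item[] $N_i(t)$ is the set of $\psi$ such that $A_i\psi\in\Gamma\setminus t$.
\item[] $t$ is \emph{$i$-terminal} if $K_i\psi\in t$ whenever $K_i\psi\in\Gamma$ and $\psi\in t$.
\end{itemize}
A set $T$ of candidates is \emph{saturated} if, for all $t\in T$ and $i\in J$:
\begin{itemize}
\item[(S1)] If $K_i\psi\in\Gamma\setminus t$, there is $u\in T$ with $t\to_iu$ and $\psi\notin u$.
\item[(S2)] If $\psi\in N_i(t)$, there are $u,w\in T$ with $u\sim^i_tw$ and $\psi\in u\setminus w$.
\end{itemize}
A union of saturated sets is saturated. From now on $T$ is the largest saturated set, and its members are called \emph{types}.

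An arbitrary event may contain some states of a given type and omit others. We keep track of the types occurring inside it and the types occurring outside it. Accordingly, a \emph{pattern} is a pair $(X,Y)$ of sets of types, not necessarily disjoint, with $X\cup Y=T$. Relative to an agent $i$, say that:
\begin{itemize}
\item[] a type $s$ \emph{can grasp} $(X,Y)$ if for every $\psi\in N_i(s)$ there are $u,w$, both in $X$ or both in $Y$, with $u\sim^i_sw$ and $\psi\in u\setminus w$;
\item[] a type $t$ \emph{can miss} $(X,Y)$ if there are $u\in X$ and $w\in Y$ with $u\sim^i_tw$.
\end{itemize}

In the next definition, $r$ is to be the type of the distinguished state, and $G$ lists the pairs of types which are to share a cell there.

\begin{definition}
An \emph{$i$-support} for a type $r$ is a set $G\subseteq T\times T$ such that:
\begin{itemize}
\item[(G1)] Every $(s,t)\in G$ satisfies $s\sim^i_rt$. If $\Pl\in\Sigma$, then in addition $s$ and $t$ are $i$-terminal, $r\to_is$ and $r\to_it$.
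\item[(G2)] If $\AU\in\Sigma$, then for every pattern $(X,Y)$ with $G\cap(X\times Y)\neq\emptyset$, there is $(s,t)\in G$ such that $s$ can grasp $(X,Y)$ and $t$ can miss it.
\item[(G3)] For every $\psi\in N_i(r)$, there is $(s,t)\in G$ with $\psi\in s\setminus t$.
\end{itemize}
The type $r$ is \emph{admissible} if, for every $i\in J$, it has an $i$-support and satisfies:
\begin{itemize}
\item[(G4)] If $\KU\in\Sigma$, then for every pattern there is a type $s$ with $r\to_is$ which can grasp it.
\end{itemize}
\end{definition}

\subsection{From Consistency to Admissibility}

Let $W$ be the set of maximal $\Lambda$-consistent sets of formulas. For $x,y,z\in W$, let $R^ixy$ hold if $\psi\in y$ whenever $K_i\psi\in x$. Let $y\approx^i_xz$ hold if $y$ and $z$ agree on every $\psi$ such that $A_i\psi\in x$.

\begin{lem}\label{lem-canonical}
For every $x\in W$, $i\in I$ and formula $\psi$:
\begin{itemize}
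\item[(a)] $K_i\psi\notin x$ if and only if there is $y$ with $R^ixy$ and $\psi\notin y$.
\item[(b)] $A_i\psi\notin x$ if and only if there are $y\approx^i_xz$ with $\psi\in y\setminus z$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) is the usual existence lemma for a normal modal operator. In (b), the direction from right to left holds by definition. For the other direction, let $D=\{\delta:A_i\delta\in x\}$. By the axioms and rule for $A_i$, this set contains $\top$ and is closed under Boolean connectives and $\Lambda$-equivalence.

Suppose there are no such $y$ and $z$. Consider any $y\in W$ containing $\psi$. Every member of $W$ which includes $y\cap D$ agrees with $y$ on $D$, and so contains $\psi$. Hence $(y\cap D)\cup\{\neg\psi\}$ is inconsistent, and there is $\delta_y\in y\cap D$ with $(\delta_y\to\psi)\in\Lambda$. The set $\{\psi\}\cup\{\neg\delta_y:\psi\in y\in W\}$ is included in no member of $W$, so it too is inconsistent. Therefore $\psi$ is $\Lambda$-equivalent to a finite, possibly empty, disjunction of formulas $\delta_y$. It follows that $\psi\in D$.
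\end{proof}

Write $\pi x$ for $x\cap\Gamma$. Each $\pi x$ is a candidate. By the axiom $K_i\psi\to K_iK_i\psi$, $R^ixy$ implies $\pi x\to_i\pi y$. Also, $y\approx^i_xz$ implies $\pi y\sim^i_{\pi x}\pi z$. So by Lemma~\ref{lem-canonical}, $\{\pi x:x\in W\}$ is saturated, and each $\pi x$ is a type. For $X\subseteq T$, let
\[
\tp(X)=\bigvee_{t\in X}\Bigl(\bigwedge_{\psi\in t}\psi\wedge\bigwedge_{\psi\in\Gamma\setminus t}\neg\psi\Bigr).
\]
Then $\tp(X)\in x$ if and only if $\pi x\in X$.

\begin{lem}\label{lem-admissible}
If $\varphi\notin\Lambda_\Sigma$, there is an admissible type $r$ with $\varphi\notin r$.
\end{lem}

\begin{proof}
Since $\varphi\notin\Lambda_\Sigma$, some $x_0\in W$ contains $\neg\varphi$ and all instances of the axioms in $\Sigma$. Let $r=\pi x_0$. Fix an agent in $J$, drop the index, and put
\[
G=\{(\pi y,\pi z):y\approx_{x_0}z\text{ and }y\neq z\}.
\]
The first part of (G1) is immediate, and (G3) follows from Lemma~\ref{lem-canonical}(b).

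For the rest of (G1), suppose that $\Pl\in\Sigma$, $y\approx_{x_0}z$ and $y\neq z$. Choose $\theta\in y\setminus z$ and let $\chi=\theta\wedge\tp(\{\pi y\})$. Then $\chi\in y\setminus z$, so $U\chi\in x_0$. By P, $\neg K\neg K\chi\in x_0$. Hence there is $x$ with $Rx_0x$ and $K\chi\in x$. Then $\chi\in x$, so $\pi x=\pi y$, and therefore $r\to\pi y$. If $\psi\in\pi y$, then $\chi\to\psi$ is an instance of a tautology, so $K\psi\in x$. Thus $\pi y$ is terminal. The same argument applies to $z$.

For the two remaining conditions, say that a formula $\chi$ \emph{fits} a pattern $(X,Y)$ if, for every $x\in W$, we have $\pi x\in X$ when $\chi\in x$, and $\pi x\in Y$ when $\chi\notin x$. If $\chi$ fits $(X,Y)$, then for every $x\in W$:
\begin{itemize}
\item[(1)] If $A\chi\in x$, then $\pi x$ can grasp $(X,Y)$.
\item[(2)] If $U\chi\in x$, then $\pi x$ can miss $(X,Y)$.
\end{itemize}
To see (1), let $\psi\in N(\pi x)$ and take $y\approx_xz$ with $\psi\in y\setminus z$. As $y$ and $z$ agree on $\chi$, their types are both in $X$ or both in $Y$. To see (2), take $y\approx_xz$ with $\chi\in y\setminus z$. Then $\pi y\in X$ and $\pi z\in Y$.

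For (G4), suppose $\KU\in\Sigma$ and let $(X,Y)$ be a pattern. The formula $\chi=\tp(X)$ fits it. Since $\neg KU\chi\in x_0$, there is $x$ with $Rx_0x$ and $A\chi\in x$. By (1), $\pi x$ is the required type.

For (G2), suppose $\AU\in\Sigma$, and let $y\approx_{x_0}z$ be distinct, with $\pi y\in X$ and $\pi z\in Y$ for a pattern $(X,Y)$. Choose $\theta\in y\setminus z$ and let
\[
\chi=\tp(X\setminus Y)\vee(\tp(X\cap Y)\wedge\theta).
\]
This formula fits $(X,Y)$ and belongs to $y\setminus z$. So $U\chi\in x_0$, and by AU, $UU\chi\in x_0$. By Lemma~\ref{lem-canonical}(b), there are $y'\approx_{x_0}z'$ with $A\chi\in y'$ and $U\chi\in z'$. They are distinct, so $(\pi y',\pi z')\in G$. By (1) and (2), this is the required pair.
\end{proof}

\subsection{From Admissibility to a Model}

\begin{lem}\label{lem-model}
If $r$ is admissible, there is a countable $\Sigma$-model with a valuation under which the members of $\Gamma$ true at the distinguished state are exactly those in $r$.
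\end{lem}

\begin{proof}
Let $\Omega=T\times\mathbb N$ and $\alpha=(r,0)$. Write $\tau\omega$ for the first coordinate of $\omega$, which we call its type. Let $v(p)=\{\omega:p\in\tau\omega\}$. Agents outside $J$ receive identity relations. The relations of the agents in $J$ are defined independently of one another. So fix one such agent, drop the index, and fix a support $G$ for $r$.

\emph{The relations.} A \emph{witness set} for a type $s$ is a finite set $F\subseteq\Omega\times\Omega$ such that:
\begin{itemize}
\item[(W1)] $\tau x\sim_s\tau y$ for every $(x,y)\in F$.
\item[(W2)] For every $\psi\in N(s)$, there is $(x,y)\in F$ with $\psi\in\tau x\setminus\tau y$.
\end{itemize}
By (S2), every type has a witness set. A \emph{profile} is a pair $(s,F)$ consisting of a type and a witness set for it. There are only countably many profiles, and there are infinitely many states of each type. We can therefore choose the following states, all distinct from one another and from $\alpha$:
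\begin{itemize}
\item for each profile $d=(s,F)$, a state $z_d$ of type $s$;
\item for each ordered pair of profiles $d=(s,F)$ and $e=(t,F')$ with $(s,t)\in G$, a state $x_{d,e}$ of type $s$ and a state $y_{d,e}$ of type $t$.
\end{itemize}
Let the non-singleton cells of $\approx_\alpha$ be the sets $\{x_{d,e},y_{d,e}\}$.

To each $\omega\neq\alpha$ we attach a witness set $F_\omega$ for its type. For $z_d$ and $x_{d,e}$ this is the witness set in $d$, and for $y_{d,e}$ it is the witness set in $e$. For the remaining states the choice is arbitrary. Let $\approx_\omega$ be the equivalence relation generated by $F_\omega$. Thus for $\omega\neq\alpha$,
\begin{equation}
\omega\in a(E)\quad\text{if and only if}\quad E\text{ splits no }\{x,y\}\text{ with }(x,y)\in F_\omega.\tag{$*$}
\end{equation}

If $\Pl\in\Sigma$, let $Z$ be the set of all states $x_{d,e}$ and $y_{d,e}$. Otherwise let $Z=\emptyset$. Define
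\[
R\omega\nu\quad\text{if and only if}\quad\omega=\nu,\text{ or both }\omega\notin Z\text{ and }\tau\omega\to\tau\nu.
\]
This relation is reflexive, and it is transitive because $\to$ is. Note that $\alpha\notin Z$.

\emph{Truth.} We show by induction that $\sem\psi=\{\omega:\psi\in\tau\omega\}$ for all $\psi\in\Gamma$. The atomic and Boolean cases are immediate.

Consider $K\psi\in\Gamma$. If $K\psi\in\tau\omega$, then the type of every state accessible from $\omega$ contains $K\psi$, and hence $\psi$. Suppose instead that $K\psi\notin\tau\omega$. If $\omega\in Z$, then $\tau\omega$ is terminal by (G1), so $\psi$ is false at $\omega$ itself. If $\omega\notin Z$, then (S1) provides an accessible state at which $\psi$ is false.

Consider $A\psi\in\Gamma$. At $\omega\neq\alpha$, the claim follows from $(*)$, using (W1) if $A\psi\in\tau\omega$ and (W2) otherwise. At $\alpha$, note that the pairs $(\tau x_{d,e},\tau y_{d,e})$ are exactly the members of $G$. So the claim follows from (G1) if $A\psi\in r$, and from (G3) otherwise.

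\emph{The axioms.} If $\Pl\in\Sigma$, the members of $Z$ are endpoints, and by (G1) they are accessible from $\alpha$. So P is valid in $\alpha$ by Lemma~\ref{lem-endpoint}.

For the other axioms, let $E$ be any event. Let $X$ be the set of types of states in $E$, and $Y$ the set of types of states in $-E$. Then $(X,Y)$ is a pattern, and:
\begin{itemize}
\item[(3)] If $s$ can grasp $(X,Y)$, it has a witness set none of whose pairs is split by $E$.
\item[(4)] If $t$ can miss $(X,Y)$, it has a witness set containing a pair split by $E$.
\end{itemize}
For (3), take for each $\psi\in N(s)$ the types $u,w$ given by the definition of grasping. Choose states of these types which are both in $E$ or both in $-E$, and collect the resulting pairs. For (4), take $u\in X$ and $w\in Y$ with $u\sim_tw$. Choose $x\in E$ of type $u$ and $y\in-E$ of type $w$, and add $(x,y)$ to any witness set for $t$.

Suppose $\KU\in\Sigma$. By (G4), (3) and $(*)$, there is a profile $d=(s,F)$ with $r\to s$ and $z_d\in a(E)$. Since $R\alpha z_d$, we have $\alpha\notin k(-a(E))$.

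Finally, suppose that $\AU\in\Sigma$ and $\alpha\notin a(E)$. Then $E$ splits some cell $\{x_{d,e},y_{d,e}\}$. Since $a(E)=a(-E)$, we may assume that $x_{d,e}\in E$ and $y_{d,e}\notin E$. Then $G$ meets $X\times Y$. By (G2), there is $(s,t)\in G$ such that $s$ can grasp $(X,Y)$ and $t$ can miss it. Let $d'$ and $e'$ be the profiles for $s$ and $t$ given by (3) and (4). By $(*)$, $x_{d',e'}\in a(E)$ and $y_{d',e'}\notin a(E)$. These two states form a cell of $\approx_\alpha$, so $\alpha\notin a(-a(E))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-complete}]
The members of $\Lambda$ are valid in every state of every partitional model \cite[Theorem~4]{FL}. Validity in a state is preserved by substitution and modus ponens. So (i) implies (ii), which implies (iii). If (i) fails, then (iii) fails by Lemmas~\ref{lem-admissible} and~\ref{lem-model}.
\end{proof}

\section{Proof of Theorem \ref{thm-complexity}}\label{app-complexity}

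\subsection{The Upper Bound}

By Appendix~\ref{app-complete}, $\varphi$ is $\Sigma$-valid if and only if every type omitting $\varphi$ is inadmissible. Let $n$ be the length of $\varphi$. There are at most $2^n$ candidates. We can compute $T$ in time $2^{O(n)}$ by starting with all of them and repeatedly deleting one which violates (S1) or (S2) in the current set. A pattern takes $2^{O(n)}$ bits to write down, and whether a given type can grasp or miss it can be checked in time $2^{O(n)}$.

It remains to give certificates of inadmissibility. A type $r$ is inadmissible if and only if, for some $i\in J$, either (G4) fails or $r$ has no $i$-support. A failure of (G4) is certified by one pattern.

To certify that there is no $i$-support, let $G_0$ be the set of all pairs meeting the requirements in (G1). If $\AU\in\Sigma$, we allow the following step from $G_m$ to $G_{m+1}$. Choose a pattern $(X,Y)$ such that $G_m$ meets $X\times Y$, but contains no pair $(s,t)$ in which $s$ can grasp the pattern and $t$ can miss it. Then put
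\[
G_{m+1}=G_m\setminus(X\times Y).
\]
If $\AU\notin\Sigma$, no steps are allowed. A certificate is a sequence of zero or more steps ending in a set which violates (G3).

Every $i$-support $G$ is included in $G_0$. If $G\subseteq G_m$, then by (G2) it is disjoint from the set $X\times Y$ chosen at the next step, so $G\subseteq G_{m+1}$. Since (G3) passes to supersets, a certificate shows that there is no $i$-support. Conversely, suppose there is none, and perform steps for as long as possible. The final set satisfies (G1) and (G2), so it violates (G3).

Each step removes a pair, so a certificate has at most $|T|^2$ steps. We can therefore guess and check certificates for all types omitting $\varphi$ in time $2^{O(n)}$. \qed

\subsection{The Lower Bound}

We use the problem of \emph{oracle-3-satisfiability}. An instance is a propositional formula
\[
B(z,b_1,b_2,b_3,t_1,t_2,t_3),
\]
where $z$ is a string of variables, $b_1,b_2,b_3$ are strings of $m$ variables each, and $t_1,t_2,t_3$ are single variables. A \emph{solution} is a function $f:\{0,1\}^m\to\{0,1\}$ such that $B(z,b_1,b_2,b_3,f(b_1),f(b_2),f(b_3))$ is true for all values of $z,b_1,b_2,b_3$. Deciding whether an instance has a solution is NEXPTIME-complete \cite[section~4]{BFL}.

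\paragraph{A hypergraph.}
Call a pair $\ell=(b,t)\in\{0,1\}^m\times\{0,1\}$ a \emph{literal}, and write $\bar\ell$ for $(b,1-t)$. Let $V=\{0,\dots,4\}\times\{0,1\}^{m+1}$. The first coordinate of a vertex is its \emph{tag}. Let $\star$ be the vertex with tag $4$ whose other coordinates are all $0$. The family $\mathcal H$ has the following edges:
\begin{itemize}
\item[(H1)] $\{(0,\ell),(g,\ell)\}$, for each literal $\ell$ and $g\in\{1,2,3\}$.
\item[(H2)] $\{(1,\ell),(2,\bar\ell)\}$, for each literal $\ell$.
\item[(H3)] $\{(1,\ell_1),(2,\ell_2),(3,\ell_3),\star\}$, for all literals $\ell_g=(b_g,t_g)$ such that $B(z,b_1,b_2,b_3,t_1,t_2,t_3)$ is false for some $z$.
\end{itemize}

This hypergraph is 2-colorable if and only if $B$ has a solution. Given a solution $f$, let $C$ consist of $\star$, the vertices $(g,(b,f(b)))$ for $g\in\{1,2,3\}$, and the vertices $(0,(b,1-f(b)))$. It clearly splits the edges in (H1) and (H2). It splits each edge in (H3) because $t_g\neq f(b_g)$ for some $g$.

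Conversely, suppose $C$ splits every edge. Passing to its complement if necessary, assume $\star\in C$. By (H1), the vertices $(1,\ell)$, $(2,\ell)$ and $(3,\ell)$ are all in $C$ or all outside it. By (H2), for each $b$ there is then exactly one $t$ with $(1,(b,t))\in C$. Call it $f(b)$. No edge in (H3) is included in $C$, so $f$ is a solution.

\paragraph{A formula.}
The hypergraph is exponentially large, but it has a short description. Take proposition letters $y_g$ and $x_{g,j}$ for $0\leq g\leq4$ and $1\leq j\leq m+1$, and letters for the variables in $z$. Say that a truth assignment to these letters \emph{describes} the set
\[
\{(g,(x_{g,1},\dots,x_{g,m+1})):y_g\text{ is true}\}\subseteq V.
\]
Each edge has at most one vertex with any given tag, and so is described by some assignment. In polynomial time we can write a propositional formula $\eta$ such that the sets described by its satisfying assignments are exactly the edges. It has three disjuncts for (H1), one for (H2) and one for (H3). Each fixes the values of the $y_g$ and states the relevant conditions on the $x_{g,j}$. The last contains a copy of $\neg B$.

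Take further letters $p_1,\dots,p_{m+1}$. Using three more letters, choose propositional formulas $\sigma_0,\dots,\sigma_4$ which are individually satisfiable, pairwise incompatible and jointly exhaustive. For a set $D$ of tags, let $\sigma_D=\bigvee_{g\in D}\sigma_g$. Let $\beta$ be the conjunction of $\eta$ with all the following formulas:
\begin{itemize}
\item[(B1)] $x_{g,j}\to A(\sigma_g\wedge\neg p_j)$ \ and \ $\neg x_{g,j}\to A(\sigma_g\wedge p_j)$, for all $g$ and $j$.
\item[(B2)] $\neg y_g\to A\sigma_g$, for all $g$.
\item[(B3)] $(y_g\wedge y_{g'})\to U\sigma_D$, for all sets $D$ of tags and all tags $g\in D$ and $g'\notin D$.
\end{itemize}
The formula $\neg K\beta$ has one agent and modal depth two, and is computable from $B$ in polynomial time.

\begin{lem}\label{lem-reduction}
If $\langle V,\mathcal H\rangle$ is 2-colorable, then $\neg K\beta$ is $\{\KU\}$-valid. Otherwise, $K\beta$ is satisfiable in a finite partitional DLR model.
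\end{lem}

\begin{proof}
Suppose $C$ splits every edge, and consider any $\{\KU\}$-model with a valuation. Define $\lambda:\Omega\to V$ by letting $\lambda(\nu)=(g,\ell)$, where $\sigma_g$ is true at $\nu$ and $\ell$ lists the truth values of $p_1,\dots,p_{m+1}$ at $\nu$. Let $E=\lambda^{-1}(C)$.

Let $\omega$ be a state at which $\beta$ is true, and let $h$ be the edge described by the truth values at $\omega$. For each tag $g$, put
\[
O_g=\sem{\sigma_g}\setminus\lambda^{-1}(h).
\]
The agent is aware of $O_g$ at $\omega$. If $y_g$ is false there, this follows from (B2), since $O_g=\sem{\sigma_g}$. If $y_g$ is true there, $O_g$ is the union over $j$ of the events of which (B1) makes her aware for this tag. She is therefore also aware of $\lambda^{-1}(h)=-\bigcup_gO_g$.

Let $D$ be the set of tags of members of $C\cap h$. Since $h$ has at most one vertex with each tag,
\[
\sem{\sigma_D}=(E\cap\lambda^{-1}(h))\cup\bigcup_{g\in D}O_g.
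\]
As $C$ splits $h$, (B3) implies that the agent is unaware of this event at $\omega$. So she is unaware of $E$ at $\omega$. We have shown that $\sem\beta\subseteq-a(E)$. By KU, $\alpha\notin k(-a(E))$, and so $K\beta$ is false at $\alpha$.

Suppose instead that the hypergraph is not 2-colorable, and take the model and the maps $\lambda,\kappa$ of Lemma~\ref{lem-hyper}. At each state $\omega$, give the $p_j$ and the letters in the $\sigma_g$ values which encode $\lambda(\omega)$ as above. Give the letters in $\eta$ values which satisfy $\eta$ and describe $\kappa(\omega)$. Whenever an antecedent in (B1) or (B2) is true at $\omega$, the formula under $A$ in its consequent expresses $\lambda^{-1}(C')$ for some $C'$ disjoint from $\kappa(\omega)$. Whenever an antecedent in (B3) is true at $\omega$, $\sigma_D$ expresses $\lambda^{-1}(C')$ for some $C'$ which splits $\kappa(\omega)$. By Lemma~\ref{lem-hyper}, $\beta$ is true at every state, and so $K\beta$ is true at $\alpha$.
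\end{proof}

If $\Sigma$ yields KU, every $\Sigma$-model is a $\{\KU\}$-model, and every partitional DLR model is a $\Sigma$-model. By Lemma~\ref{lem-reduction}, $B$ then has a solution if and only if $\neg K\beta$ is $\Sigma$-valid. This completes the proof of Theorem~\ref{thm-complexity}. \qed

\end{document}
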